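# When Winners-Take-All Is Exactly Optimal: Finite Crowds and Unknown Performance Scales

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how to pay a finite crowd for unverifiable effort when submissions are scored on an unknown scale: the platform sees every performance through the same unknown increasing function. Following Jiang, Wang, Zhou, He and Ying, payments must be nonnegative and *bias-free*, so that the target effort is an equilibrium whatever the individuals believe. Their lower bound on payment uses a genie who knows the unknown parameter, and they match it assuming that the parameter is recovered exactly. We ask: *how much must a platform pay when it has only $N$ reports?* and *which mechanism pays exactly that amount?*

Suppose individuals are risk neutral, their performances are identically distributed at the target, and likelihood ratios are monotone. We prove a closed-form lower bound that holds under every scale. A fixed prize for the best report attains it whenever some such contest implements the target. That contest is then the cheapest of all bias-free mechanisms, for every $N\ge2$ and every prior. For search tasks with convex costs, it pays exactly $N/(N-1)$ times the genie bound. Without risk neutrality, symmetry or monotonicity, we show that rank-order tournaments still minimize the worst-case payment. For Gaussian noise and an interior target, we show that every bounded bias-free payment that treats peers symmetrically uses an individual's own report only through its rank.

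## 1. INTRODUCTION

Many crowd-powered systems collect work that can be scored, such as designs, predictive models or solutions to a search problem. The platform cannot see the effort behind a score. It also rarely knows what a given score means, because this depends on the difficulty of the task and on the grader. A common response is to hold a contest, which ignores the scores except for their order.

Theory has had trouble explaining this practice, for two reasons.

- A ranking discards information. In standard models with a common shock, the optimal contract generally uses the scores themselves [10, 17].
- A platform that knew the score distribution would reward only exceptional scores, which are the strongest evidence of effort. A contest pays its prize even when the best score is mediocre.

Jiang et al. [11] posed the minimum payment problem with a requirement that changes this picture. Incentives must work for every belief that an individual might hold about the unknown parameter. They bound the payment from below using a genie, and their mechanism WINTALL meets the bound when its estimate of the parameter is exact. This leaves open the true minimum for a finite crowd.

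We determine that minimum for ordered reports on an unknown scale. Our reports are continuous, whereas those of [11] come from a finite alphabet, so our results do not cover their randomized-response application.

### 1.1 Main Results

- Theorem 1 bounds the payment of every bias-free mechanism from below, *separately under each scale*. It assumes risk neutrality, monotone likelihood ratios, and target distributions that are equal or are powers of one distribution function. For identical individuals with a smooth technology, let $\ell$ be the derivative of the log-likelihood in the effort $\epsilon$, and let $g$ be the cost. The genie bound $g'(\epsilon)/\sup\ell$ improves to
$$\frac{g'(\epsilon)}{\mathbb E[\ell(\text{best of } N \text{ performances})]}.$$
- Theorem 2 shows that a fixed prize for the best report attains the bound of Theorem 1 whenever any such contest implements the target. If the target is the highest available effort and the bound is finite, no further condition is needed. One mechanism is then optimal for all priors at once.
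- Theorem 3 drops these assumptions. Every bias-free mechanism with finite worst-case payment can be replaced by a rank-order tournament that pays no more than that worst case.
- Theorem 4 concerns necessity. For identical individuals, an interior target and a class of technologies that includes Gaussian noise, a bounded bias-free payment that is symmetric in the peers depends on one's own report only through its rank.

### 1.2 Related work

The genie argument of [11] follows [21]. Tournaments were introduced as contracts in [15]. Holmström [10] and Mookherjee [17] tie their optimality to ranks being sufficient statistics. Green and Stokey [9] show that they beat *individual* contracts when a common shock is diffuse, and approach the genie as the crowd grows. Barlevy and Neal [1] use ranks precisely because test scales are arbitrary, and show that ranks can induce efficient effort.

Budde [3] shows that a single prize is best among tournaments under limited liability. Drugov and Ryvkin [6] design robust prizes, taking the rank-order form as given. For known log-concave noise, [7] proves that a single prize with a minimum standard is optimal among anonymous monotone schemes. Kellner [13] derives tournaments from agents' ambiguity aversion. Robustness to unknown *actions* leads instead to linear contracts [4] or joint performance evaluation [12]. We know of no earlier result that makes a contest the cheapest of all belief-independent schemes in every state.

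The proof of Theorem 1 borrows two ideas. One is Khinchine's representation of a monotone density as a mixture of uniform densities. The other is that an agent earns rent by imitating a worse state [14]. Theorem 3 is in the spirit of the Hunt–Stein theorem. Its Ramsey argument adapts one used for comparison-based algorithms [5, 8, 18] to measurable, possibly unbounded payments.

## 2. MODEL

There are $N\ge2$ individuals. Individual $i$ chooses an effort, or quality level, $\epsilon_i\in\mathcal E_i\subset\mathbb R$. This produces a latent performance $S_i\in(0,1)$ with density $f_i(\cdot;\epsilon_i)$, independently across individuals. The platform has a target $\epsilon_i^t$ for each $i$, and $f_i(\cdot;\epsilon_i^t)>0$ almost everywhere.

The platform observes the reports
$$X_i=\theta(S_i).$$
The unknown parameter $\theta$ is a *scale*, that is, a continuous strictly increasing map from $(0,1)$ into $(0,1)$. The unit interval is only a normalization. The model includes real scores $\psi(\epsilon_i+\text{noise}_i+\text{common shock})$ with $\psi$ increasing and unknown.

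### 2.1 Cost-Aware Platform

A mechanism is a Borel function $R$ that pays $R_i(\mathbf X)\ge0$ to individual $i$. Let $H_i(\theta)$ be her expected payment under scale $\theta$ when everyone chooses the target. We require $H_i(\theta)<\infty$.

### 2.2 Strategic Individuals

Individual $i$ has a nonnegative, nondecreasing cost $g_i$. She holds an arbitrary belief about $\theta$ and maximizes expected payment minus cost. Not participating gives her zero. We write $\mathbb E_{\theta,\epsilon}[R_i]$ for her expected payment when she chooses $\epsilon$ and the others choose their targets.

### 2.3 Minimum Payment Incentive Mechanism

A mechanism is **bias-free** if, for all beliefs, the target profile is a Nash equilibrium with nonnegative payoffs. Beliefs include point masses and payoffs are linear in beliefs, so this means
$$H_i(\theta)-g_i(\epsilon_i^t)\ \ge\ \max\{0,\ \mathbb E_{\theta,\epsilon}[R_i]-g_i(\epsilon)\}\qquad\forall i,\ \epsilon,\ \theta. \tag{1}$$
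Given a prior on $\theta$, the platform minimizes $\mathbb E\sum_iH_i(\theta)$ subject to (1).

## 3. A WINNERS-TAKE-ALL CONTEST

### 3.1 A Lower Bound

Theorems 1 and 2 use two assumptions.

**(A1)** At the target, $\Pr(S_i\le s)=s^{w_i}$ for some $w_i>0$.

**(A2)** For each $\epsilon<\epsilon_i^t$, the likelihood ratio $f_i(\cdot;\epsilon)/f_i(\cdot;\epsilon_i^t)$ is nonincreasing and not almost everywhere constant.

If performances are identically distributed at the target, (A1) is no restriction: replace each $S_i$ by its quantile and take $w_i=1$.

Let $\beta_i=\sum_{j\ne i}w_j$. The probability that $i$ has the highest report when she alone deviates to $\epsilon$ is
$$p_i(\epsilon)=\int_0^1s^{\beta_i}f_i(s;\epsilon)\,ds .$$
Define
$$V_i=\max\left\{g_i(\epsilon_i^t),\ \sup_{\epsilon<\epsilon_i^t}\frac{g_i(\epsilon_i^t)-g_i(\epsilon)}{1-p_i(\epsilon)/p_i(\epsilon_i^t)}\right\}. \tag{2}$$
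For $a\in(0,1]$, let $\theta_a(s)=\theta(as)$. This scale describes a pessimist who believes that the best outcomes under $\theta$ cannot occur.

**THEOREM 1.** *Assume (A1) and (A2). Every bias-free mechanism satisfies*
$$H_i(\theta)\ge V_i\qquad\text{for every } i \text{ and every scale }\theta .$$
*If (1) holds only at the scales $\theta_a$ with $a_0\le a\le1$, for a given $\theta$ and $a_0\in(0,1)$, then $H_i(\theta)\ge(1-a_0^{\beta_i})V_i$.* □

The proof is in Appendix A. Lowering effort amounts to placing a random ceiling on one's own performance. If all peers happen to fall below that ceiling, the shirker looks like a diligent individual under a more pessimistic scale. She then collects what the mechanism must pay under that scale. The genie bound counts only the case in which the ceiling is 1.

**Remark:** Small biases suffice. With $w_i=1$, a report under $\theta_a$ is at total variation distance $1-a$ from a report under $\theta$. Tolerating belief errors of size $\delta$ therefore already costs at least $(1-e^{-\delta(N-1)})V_i$.

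### 3.2 The Optimal Mechanism

**A Fixed-Prize Contest**

(1) The platform announces the targets and the prizes $W_i=V_i/p_i(\epsilon_i^t)$.

(2) Each individual submits a report.

(3) The individual $i$ with the highest report receives $W_i$. Everyone else receives zero. □

**THEOREM 2.** *Assume (A1), (A2) and $V_i<\infty$ for all $i$.*

*(a) The contest is bias-free if each $\epsilon_i^t$ is the highest level in $\mathcal E_i$. More generally, it is bias-free whenever some choice of fixed prizes for the highest report is. It then pays exactly $V_i$ to each $i$ in expectation under every scale, and so minimizes the payment for every prior.*

*(b) Suppose the supremum in (2) equals $V_i$ and is attained at a level whose likelihood ratio is strictly decreasing. If a bias-free mechanism has $H_i(\theta)=V_i$, then under $\theta$ it almost surely pays $i$ nothing unless her report is the highest.* □

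The proof is in Appendix A.

Suppose the target is interior, $g_i$ and $p_i$ are differentiable there, and $p_i'(\epsilon_i^t)>0$. Letting $\epsilon\uparrow\epsilon_i^t$ in (2) gives
$$V_i\ \ge\ g_i'(\epsilon_i^t)\,\frac{p_i(\epsilon_i^t)}{p_i'(\epsilon_i^t)}. \tag{3}$$
When the contest is bias-free, its first-order condition gives equality. For identical individuals, (3) is the formula in Section 1.1.

### 3.3 General Technologies

We now drop (A1) and (A2). We also let the payoff be $\mathbb E[v_i(R_i)]-g_i(\epsilon_i)$, with $v_i$ continuous and nondecreasing, and modify (1) accordingly. A *tournament* is a mechanism whose payments depend only on the ranking of the reports.

**THEOREM 3.** *Let $R$ be bias-free with $P=\sup_\theta\sum_iH_i(\theta)<\infty$. Then some bias-free tournament has expected total payment at most $P$. Hence the minimum worst-case payment, if finite, is attained by a tournament.* □

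The proof is in Appendix B. The tournament is constructed from $R$ alone. The result therefore also holds when the densities are only known to lie in some set.

For the last theorem, individuals are risk neutral and every $S_j$ is uniform at the target. Individual 1's target is interior, and $g_1$ is differentiable there. The map $\epsilon\mapsto f_1(\cdot;\epsilon)$ is differentiable in $L^1$ at the target, with derivative $\ell$.

Call $\ell$ *non-holonomic* if, on some compact interval $I\subset(0,1)$ of positive length, it is smooth and satisfies no nontrivial linear differential equation with polynomial coefficients.

**THEOREM 4.** *Let $\ell$ be non-holonomic. Suppose a bias-free mechanism pays individual 1 a bounded amount $r(x;\mathbf y)$ that is symmetric in the other reports $\mathbf y$. Then*
$$r(x;\mathbf y)=r(x';\mathbf y)$$
*for almost all $(x,x',\mathbf y)$ such that no $y_j$ lies between $x$ and $x'$.* □

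The proof is in Appendix C. The prizes may depend on the peers' reports, but one's own report only selects the rank.

## 4. APPLICATIONS

**Search tasks.** Individual $i$ submits the best of $\epsilon_i$ draws from an unknown continuous distribution $F$ supported on an interval. We allow real $\epsilon_i>0$, so her report has distribution function $F^{\epsilon_i}$, as in [2]. Then (A1) holds with $w_i=\epsilon_i^t$, (A2) holds, and $p_i(\epsilon)=\epsilon/(\epsilon+\beta_i)$ is concave.

Let $g_i$ be convex and differentiable with $g_i(0)=0$. The prize $g_i'(\epsilon_i^t)/p_i'(\epsilon_i^t)$ then makes the target a best response with nonnegative payoff. By Theorem 2, the minimum payment to $i$ under every $F$ is
$$V_i=\epsilon_i^t\,g_i'(\epsilon_i^t)\,\frac{\sum_j\epsilon_j^t}{\sum_{j\ne i}\epsilon_j^t}.$$
The derivative of the log-likelihood is $1/\epsilon_i^t+\ln s$, so the genie bound is $\epsilon_i^tg_i'(\epsilon_i^t)$. With equal targets, the lack of a genie costs exactly the factor $N/(N-1)$.

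**Gaussian noise.** Let the latent score be $\epsilon_i+\sigma Z_i$, with $Z_i$ standard normal, $\epsilon_i\ge0$, a common cost $g$ and a common target $\epsilon^t>0$. In quantiles, $\ell=\Phi^{-1}/\sigma$. This is unbounded, so the genie bound is zero, as in Mirrlees's example [16]. In contrast, (3) shows that every bias-free mechanism pays each individual at least
$$\sigma g'(\epsilon^t)/\mu_N,\qquad \mu_N=\mathbb E\max_{i\le N}Z_i,$$
under every scale.

This is the exact minimum when, for example, $g(\epsilon)=\epsilon^2/2$ and $\sigma\ge N\epsilon^t/\mu_N$. Indeed, $|p_i''|\le\sigma^{-2}$, so the payoff under the prize $N\sigma\epsilon^t/\mu_N$ is concave. It is stationary at $\epsilon^t$ and nonnegative at $0$.

Theorem 4 also applies. Put $x=\Phi^{-1}(u)$ and $E=e^{x^2/2}$. Since $d/du=\sqrt{2\pi}\,E\,d/dx$, the $k$th derivative of $\Phi^{-1}$ is $P_k(x)E^k$ for a nonzero polynomial $P_k$. A differential equation for $\ell$ would give
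$$\sum_k q_k(\Phi(x))P_k(x)E^k=0$$
with polynomials $q_k$ not all zero. This is impossible because $x$, $E$ and $\Phi(x)$ are algebraically independent: $E$ is transcendental over $\mathbb C(x)$, and $\Phi$ is not elementary by Liouville's theorem [20].

## 5. CONCLUSIONS

This paper studied minimum payments for a finite crowd whose reports lie on an unknown scale. Under risk neutrality, (A1) and (A2), a contest with a single winner is cheapest under every scale, provided such a contest can implement the target. In general, tournaments are optimal in the worst case. We do not claim scale-by-scale optimality in that generality. As in [11], costs are known, payments depend on reports alone, and other equilibria are not ruled out.

## APPENDIX A. PROOFS OF THEOREMS 1 AND 2

**Proof of Theorem 1.** Participation gives $H_i(\theta)\ge g_i(\epsilon_i^t)$. Fix $\epsilon<\epsilon_i^t$ with likelihood ratio $L$, and write
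$$\Delta=g_i(\epsilon_i^t)-g_i(\epsilon),\qquad \beta=\beta_i,\qquad H(a)=H_i(\theta_a).$$
Throughout, each $S_j$ has its target distribution. By (A1), the law of $S_j$ given $S_j<y$ is the law of $yS_j$.

*Step 1: lower effort is a random ceiling.* Since $L$ is nonnegative and nonincreasing, there is a measure $\nu$ on $(0,1]$ with $L(s)=\nu((s,1])$ almost everywhere. By Tonelli's theorem,
$$\int y^{w_i}\,\nu(dy)=\mathbb E L(S_i)=1 .$$
Let $Y$ have law $y^{w_i}\nu(dy)$, independently of $\mathbf S$. The density of $YS_i$ is
$$\int \frac{f_i(s;\epsilon_i^t)\,1\{s<y\}}{y^{w_i}}\;y^{w_i}\nu(dy)=f_i(s;\epsilon_i^t)L(s)=f_i(s;\epsilon).$$
So choosing $\epsilon$ replaces $S_i$ by $YS_i$. In particular $p_i(\epsilon)=\mathbb E[(YS_i)^\beta]$, and hence
$$q:=\mathbb E[Y^\beta]=p_i(\epsilon)/p_i(\epsilon_i^t).$$
As $L$ is not constant, $Y$ is not almost surely 1. Thus $q<1$.

*Step 2: imitation.* Let $i$ deviate to $\epsilon$ under the scale $\theta_a$. Given $Y=y$, the event that $S_j<y$ for all $j\ne i$ has probability $y^\beta$. Conditional on this event, the performance vector has the law of $y\mathbf S$. The reports then have exactly their target law under $\theta_{ay}$.

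Payments off this event are nonnegative, so (1) at $\theta_a$ gives
$$H(a)\ \ge\ \Delta+\mathbb E\big[Y^\beta H(aY)\big]. \tag{4}$$

*Step 3: solving (4).* Suppose (4) holds for $a\in[a_0,1]$. Put $V=\Delta/(1-q)$ and
$$Q(a)=V\big(1-(a_0/a)^\beta\big)-H(a),\qquad 0<a\le1 .$$
Then $Q\le V$ everywhere, and $Q(a)\le0$ for $a<a_0$. For $a\ge a_0$, (4) and $qV+\Delta=V$ give
$$\mathbb E\big[Y^\beta Q(aY)\big]=qV-V(a_0/a)^\beta-\mathbb E\big[Y^\beta H(aY)\big]\ \ge\ Q(a).$$
Hence the finite number $m=\sup_a\max\{Q(a),0\}$ satisfies $m\le qm$, so $m=0$.

Taking $a=1$ gives $H_i(\theta)\ge(1-a_0^\beta)\Delta/(1-q)$. The supremum over $\epsilon$ proves the second claim. Letting $a_0\downarrow0$ proves the first. □

**Proof of Theorem 2.** (a) Under any scale, the payoff from $\epsilon$ is $W_ip_i(\epsilon)-g_i(\epsilon)$. By (2), $W_i$ is the smallest prize that makes the target payoff nonnegative and deters every $\epsilon<\epsilon_i^t$. This settles the case of a highest target.

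If prizes $W_i'$ are bias-free, then $W_i'\ge W_i$. For $\epsilon>\epsilon_i^t$ we get
$$W_i\big(p_i(\epsilon)-p_i(\epsilon_i^t)\big)\le W_i'\max\{p_i(\epsilon)-p_i(\epsilon_i^t),0\}\le g_i(\epsilon)-g_i(\epsilon_i^t).$$
So upward deviations are deterred too. The expected payment is $W_ip_i(\epsilon_i^t)=V_i$, which is optimal by Theorem 1.

(b) Use the level that attains the supremum, so that $V_i=\Delta+qV_i$. Let $M=\max_jS_j$. At $a=1$, the payment discarded in Step 2 comes from ceilings that lie above $i$'s performance but not above the best peer's. It equals
$$D=\mathbb E\big[R_i(\mathbf X)\,\nu((S_i,M])\big]=\mathbb E\big[R_i(\mathbf X)\,(L(S_i)-L(M))\big].$$
Restoring this term in (4), and using $H(Y)\ge V_i$ from Theorem 1, gives $H_i(\theta)\ge V_i+D$. So $D=0$. Since $L$ is strictly decreasing, $R_i=0$ almost surely on $\{S_i<M\}$. □

## APPENDIX B. PROOF OF THEOREM 3

We use only piecewise linear scales. Under these, changing $R$ on a Lebesgue-null set has no effect. We write $R\circ\theta$ for the function $\mathbf s\mapsto R(\theta(s_1),\dots,\theta(s_N))$.

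**LEMMA 1.** *If $\sup_\theta\sum_iH_i(\theta)=P<\infty$, then $R$ is essentially bounded.*

*Proof.* Fix disjoint closed intervals $J_1<\dots<J_N$ of positive length in $(0,1)$. Let $c>0$ be the smallest target probability of a box $J_{\sigma(1)}\times\dots\times J_{\sigma(N)}$, over all permutations $\sigma$.

Almost every $\mathbf x$ has distinct coordinates and is a Lebesgue point of $\min\{R_i,k\}$ for all $i$ and all integers $k$. For such an $\mathbf x$, let $\theta$ map $J_j$ affinely onto the interval of radius $\gamma$ around the $j$th smallest coordinate of $\mathbf x$.

Consider the box ordered like $\mathbf x$. As $\gamma\to0$, the function $\min\{R_i,k\}\circ\theta$ converges on this box, boundedly and in measure, to $\min\{R_i(\mathbf x),k\}$. Therefore $P\ge c\min\{R_i(\mathbf x),k\}$ for all $k$, and $R_i(\mathbf x)\le P/c$. □

Cut points $0=u_0<u_1<\dots<u_K=1$ divide $(0,1)$ into $K$ cells. The *pattern* of $\mathbf s\in(0,1)^N$ records the cell of each coordinate and the ranking of the coordinates. A function $T$ of patterns defines, almost everywhere, a function $T^{\mathbf u}$ of $\mathbf s$.

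**LEMMA 2.** *Let $R$ be a bounded Borel function on $(0,1)^N$ with values in $\mathbb R^d$, and let $K\ge1$. For almost every $z_1<\dots<z_K$, there is a function $T$ of patterns with two properties.*

*(a) For all cut points $\mathbf u$, there are piecewise linear scales $\theta^n$ with $R\circ\theta^n\to T^{\mathbf u}$ in $L^1$.*

*(b) If the coordinates lie in distinct cells $k_1,\dots,k_N$, then $T=R(z_{k_1},\dots,z_{k_N})$.*

*Proof.* We use Ramsey's theorem [19]: given $N$, $m$ and a number of colors, there is a $B$ such that every coloring of the $N$-subsets of $\{1,\dots,B\}$ has an $m$-set whose $N$-subsets all have one color.

Call a finite set *regular* if every $N$-tuple of distinct elements is a Lebesgue point of $R$. Almost every choice of $\{z_k\}$ is regular; fix one. Fix $n\ge N$ and round the values of $R$ to a grid of mesh $1/n$. Take $B$ from Ramsey's theorem for $m=Kn$ and the number of colors used below, which depends only on $n$, $K$, $N$, $d$ and the bound on $R$.

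Draw $B$ uniform points from each interval $(z_k-\delta,z_k+\delta)$, and sort them as $a_{k,1}<\dots<a_{k,B}$. Almost surely, the $KB$ points form a regular set. With probability tending to 1 as $\delta\to0$, every tuple drawn from distinct intervals $k_1,\dots,k_N$ has value within $1/n$ of $R(z_{k_1},\dots,z_{k_N})$. Fix such a draw, with the intervals disjoint and inside $(0,1)$.

Color each set $\{j_1<\dots<j_N\}$ by the list of rounded values
$$R\big(a_{k_1,j_{\sigma(1)}},\dots,a_{k_N,j_{\sigma(N)}}\big),$$
over all $(k_1,\dots,k_N)\in\{1,\dots,K\}^N$ and all permutations $\sigma$. Take a monochromatic set of $Kn$ indices and split it into $K$ consecutive blocks of size $n$. Keep $a_{k,j}$ when $j$ is in block $k$.

The kept points are ordered like their second indices. So the rounded value of $R$ at distinct kept points depends only on their intervals and their ranking. Call this function of patterns $T_n$. There are finitely many patterns, so $T_n$ converges along a subsequence to some $T$, and (b) holds.

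For (a), split each cell into $n$ equal pieces, and match the $Kn$ pieces in order with the kept points. Let $\theta^n$ map the middle fraction $1-1/n$ of each piece affinely onto the interval of radius $\gamma$ around its point. Interpolate linearly elsewhere.

Outside a set of measure at most $(N^2+N)/n$, the coordinates of $\mathbf s$ lie in the middle parts of distinct pieces. Each such box is mapped affinely onto a cube centered at a Lebesgue point of $R$. For $\gamma$ small enough, it follows that $\|R\circ\theta^n-T_n^{\mathbf u}\|_1=O(1/n)$. □

**Proof of Theorem 3.** By Lemma 1 we may take $R$ bounded. Lemma 2 with $K=1$ gives a nonnegative tournament $T$ with $R\circ\theta^n\to T$ boundedly and in measure.

Every effort profile gives $\mathbf S$ a density. So the expectations of $R_i\circ\theta^n$ and $v_i(R_i\circ\theta^n)$ converge to those of $T_i$ and $v_i(T_i)$, under every profile. Each inequality in (1) passes to the limit, as does the bound $P$. The payoffs under $T$ do not depend on the scale, so $T$ is bias-free.

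Finally, every ranking has positive probability at the target. The bias-free tournaments with payment at most $P$ therefore form a compact subset of a finite-dimensional space, and the minimum is attained. □

## APPENDIX C. PROOF OF THEOREM 4

Let $\Lambda_j(u)=\int_0^u s^j\ell(s)\,ds$ for $0\le j<N$.

*Step 1: independence.* We claim that if $q_0,\dots,q_{N-1}$ are polynomials and $\sum_jq_j\Lambda_j$ is a polynomial on $I$, then every $q_j$ is zero.

Choose $G$ with $G^{(N)}=\ell$ on $I$. Integration by parts gives
$$\Lambda_j(u)=\sum_{k=0}^j(-1)^k\frac{j!}{(j-k)!}\,u^{j-k}G^{(N-1-k)}(u)+\text{const}.$$
Suppose $j$ is the largest index with $q_j\ne0$. Then $G^{(N-1-j)}$ appears in the sum $\sum_kq_k\Lambda_k$ with coefficient $\pm j!\,q_j\neq 0$. So $G$ satisfies a nontrivial linear differential equation with polynomial coefficients and a polynomial right side.

The derivatives of $G$ then span a finite-dimensional space over the rational functions. Hence $\ell,\ell',\ell'',\dots$ are linearly dependent over that field, which contradicts the assumption on $\ell$.

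*Step 2: the first-order condition.* As $r$ is bounded and the target is interior, (1) gives
$$\int (r\circ\theta)(\mathbf s)\,\ell(s_1)\,d\mathbf s=g_1'(\epsilon_1^t)\qquad\text{for every }\theta .$$
Apply Lemma 2 to $r$ with $K=N+1$. By part (a), the same identity holds for $T^{\mathbf u}$, for all cut points $\mathbf u$.

Let $\rho_k$ be the expectation of $T^{\mathbf u}$ given that $S_1=s$ lies in cell $k$. The points $s,u_1,\dots,u_{K-1}$ cut $(0,1)$ into $K+1$ intervals. Summing over the intervals in which the peers fall shows that $\rho_k$ is a homogeneous polynomial of degree $N-1$ in their lengths. So we can write
$$\rho_k=\sum_{j<N}\rho_{k,j}(\mathbf u)s^j$$
with polynomials $\rho_{k,j}$. The first-order condition becomes
$$\sum_{k=1}^{K}\sum_{j<N}\rho_{k,j}(\mathbf u)\big(\Lambda_j(u_k)-\Lambda_j(u_{k-1})\big)=g_1'(\epsilon_1^t).$$

Fix $k<K$. Hold the earlier cut points to the left of $I$ and the later ones to the right of $I$, and let $u_k$ vary in $I$. The identity says that
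$$\sum_j(\rho_{k,j}-\rho_{k+1,j})\,\Lambda_j(u_k)$$
is a polynomial in $u_k$. By Step 1, $\rho_{k,j}=\rho_{k+1,j}$ on an open set of cut points. Thus $\rho_k=\rho_{k+1}$ as polynomials in $(s,\mathbf u)$.

*Step 3: comparing coefficients.* Substitute $u_{k-1}=s=u_k=u_{k+1}$, so that cells $k$ and $k+1$ have length zero. Both $\rho_k$ and $\rho_{k+1}$ become homogeneous polynomials of degree $N-1$ in the remaining $N-1$ cell lengths. They agree whenever these lengths are nonnegative and sum to 1, so they agree identically.

Let $\mathbf y$ list the points $z_j$ with $j\ne k,k+1$. By Lemma 2(b) and the symmetry of $r$, the coefficient of the product of all $N-1$ lengths is $(N-1)!\,r(z_k;\mathbf y)$ in the first polynomial. It is $(N-1)!\,r(z_{k+1};\mathbf y)$ in the second.

Hence $r(z_k;\mathbf y)=r(z_{k+1};\mathbf y)$ for every $k$ and almost every $z_1<\dots<z_{N+1}$, which is the claim. □
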